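\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Worst-Case Depth of Spectral--Entrywise Networks\\ for Sparse Graph Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

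\begin{document}
\maketitle

\begin{abstract}
Sparse conditional independence graphs are commonly estimated by the graphical lasso, and learned architectures such as \texttt{GLAD} aim to recover them in a few layers. Each layer applies a matrix function and then an entrywise function. Oracle lower bounds do not apply to these networks, which see the whole input and can invert a matrix in one step. We determine what $K$ such layers can achieve in the worst case. Width, nonlinearities and training are arbitrary, but node identifiers and other symmetry-breaking inputs are excluded. Suppose the precision matrix has eigenvalues in $[1,\kappa]$, and let $r=(\kappa-1)/(\kappa+1)$. For the graphical lasso, the best guaranteed ratio of final error to initial primal--dual error lies between $r^K/\sqrt2$ and $r^K$. A splitting method with one fixed parameter is therefore optimal, up to $\sqrt2$, among all these networks. For Gaussian data in the large-sample limit, we consider networks that are regular and asymptotically linear. Their optimal worst-case variance for a linear functional is exactly $\big((1+r^{2K})/(1-r^{2K})\big)^2$ times that of maximum likelihood with a known graph. Both lower bounds come from one family of Cayley graphs, which turns a Weisfeiler--Leman obstruction into the tridiagonal chain of convex optimization.
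\end{abstract}

\section{Introduction}

The zeros of a Gaussian precision matrix describe which variables are conditionally independent. Estimating this matrix is a basic step in the study of gene networks, financial time series and other multivariate data. The standard estimator is the graphical lasso \cite{banerjee,friedman}, a convex program that is solved by iterative methods with hand-tuned parameters.

Algorithm unrolling \cite{gregor} replaces the tuning by training. One fixes a number of iterations, inserts neural networks into each of them, and fits the resulting model to example problems. Shrivastava et al.\ \cite{glad} brought this idea to graph recovery with \texttt{GLAD}, which alternates a matrix square root with learned entrywise thresholds. In their experiments it needed fewer iterations and fewer samples than tuned solvers. They argued that adaptive parameters should speed up convergence, and they asked for a theory of what the approach can achieve.

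Such a theory needs lower bounds that hold for every choice of the learned components. The usual ones are not available. A learned solver is built for one known objective and reads all of its data, so there is no oracle from which information can be withheld. Its matrix functions are global, so distance in the graph is no obstacle either.

In this paper we prove such bounds for all networks that alternate matrix-algebra operations with entrywise operations and receive no symmetry-breaking input. Let the precision matrix have eigenvalues in $[1,\kappa]$, where $\kappa>1$, and write
\begin{equation}\label{eq:r}
r=\frac{\kappa-1}{\kappa+1},\qquad \varphi=\log\frac1r\in\Big[\frac2\kappa,\frac2{\kappa-1}\Big].
\end{equation}
\begin{itemize}
\item \textbf{Convergence.} On the graphical lasso, the optimal worst-case error reduction of $K$ layers is $r^K$, up to a factor $\sqrt2$ (Theorem~\ref{thm:opt}). One instance defeats all networks, including those trained on that instance.
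\item \textbf{Other objectives.} The same holds, with the corresponding rate, when $-\log\det\Theta$ is replaced by $\tr f(\Theta)$ for any $f$ whose second derivative is continuous, positive and not constant (Theorem~\ref{thm:gen}).
\item \textbf{Sample efficiency.} In the large-sample limit, among regular and asymptotically linear networks, the optimal worst-case variance inflation for linear functionals at depth $K$ is exactly $\coth^2(K\varphi)$ (Theorem~\ref{thm:stat}).
\end{itemize}
These are worst-case statements. They are compatible with the gains observed on particular random families, and they show that a better rate must come from properties of the family beyond its spectrum.

\textbf{Related works.} Oracle lower bounds for convex optimization go back to Nemirovski and Yudin \cite{ny}. We borrow from Nesterov \cite{nesterov} the idea of a tridiagonal problem that is uncovered one coordinate at a time; versions in which the chain is split between several functions appear in \cite{arjevani,woodworth}. Giselsson and Boyd \cite{gb} found the sharp rate of Douglas--Rachford and Peaceman--Rachford splitting for smooth, strongly convex problems. Our convergence upper bounds are instances of their result. Their tightness examples concern that family of algorithms only. For learned algorithms, Liu et al.\ \cite{alista} bound the rate of a restricted class of unrolled ISTA networks from below, and Loukas \cite{loukas} gives depth lower bounds for local message passing.

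One layer of our model is essentially one round of the walk refinement of Lichter, Ponomarenko and Schweitzer \cite{lps}. They showed that this refinement can need linearly many rounds, using F\"urer's variant \cite{furer} of the parity construction of Cai, F\"urer and Immerman \cite{cfi}. Our way of hiding information descends from that construction. Those results count the rounds needed to distinguish vertex pairs, and involve no objective, accuracy or condition number. Qian and Morris \cite{qian} recently showed that architectures as expressive as the two-dimensional folklore Weisfeiler--Leman test can represent solutions of linear semidefinite programs. We ask how deep such architectures must be for a given accuracy. Finally, our statistical upper bound combines Chebyshev step sizes \cite{young} with the argument behind the matrix Kantorovich inequality \cite{mo}, whose constant is the case $K=1$.

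\section{Sparse Graph Recovery and Its Convex Formulation}

Let $\hS=\frac1m\sum_{i=1}^m x_ix_i^\top$ be the covariance matrix of $m$ independent samples from a centered Gaussian distribution on $\mathbb R^d$, with covariance $\Sigma^*$ and precision $\Theta^*=(\Sigma^*)^{-1}$. The graph of a precision matrix has an edge for each nonzero off-diagonal entry. We write $\ip XY=\tr(X^\top Y)$. The graphical lasso is
\begin{equation}\label{eq:glasso}
\hT=\argmin_{\Theta\succ0}\ -\log\det\Theta+\ip{\hS}{\Theta}+\rho\sum_{i\ne j}|\Theta_{ij}|.
\end{equation}
A matrix $\hT\succ0$ is the unique minimizer exactly when
\begin{equation}\label{eq:kkt}
\hT^{-1}-\hS=\rho\Gamma,\qquad \Gamma_{ii}=0,\quad |\Gamma_{ij}|\le1,\quad \Gamma_{ij}=\sign\hT_{ij}\ \text{ on the edges of }\hT.
\end{equation}
Let $\eta_s$ denote soft thresholding of the off-diagonal entries at level $s$. Three methods illustrate the structure that we study.

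\textbf{G-ISTA} \cite{gista} inverts the current iterate, takes a gradient step and applies $\eta$.

\textbf{ADMM} \cite{boyd} computes the proximal map of $-\log\det$ by a matrix square root, applies $\eta$ and updates a multiplier.

\textbf{GLAD} \cite{glad} uses the same square root without a multiplier. One neural network selects the penalty parameter in each layer, and another selects a threshold for each entry.

\section{Data-Driven Algorithms of Bounded Depth}

Each of these methods alternates a matrix function with an entrywise function. This leads to the following question.
\begin{quote}
If both kinds of operation can be learned without any restriction, how well can $K$ alternations recover a precision matrix?
\end{quote}

\subsection{Challenges in proving lower bounds}

First, the standard hard instances become easy. A tridiagonal quadratic problem whose Hessian is the input matrix is solved by one inversion.

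Second, a network can multiply two of its iterates. It is not confined to the span of past gradients, and repeated squaring might let it skip many iterations at once.

Third, hiding information is not enough. The hidden part must be large in the solution. The Hessian $X\mapsto\hT^{-1}X\hT^{-1}$ of the smooth part of \eqref{eq:glasso} has eigenvalues in $[\kappa^{-2},1]$, and to reach the sharp rate we keep the hidden signal near the two ends of this interval.

\subsection{Spectral--entrywise networks}

\begin{definition}\label{def:net}
The state of a network is a finite list of real $d\times d$ matrices. Initially it holds $I$, the input $\hS$, and a starting point $V_0$ if one is supplied. A \emph{layer} consists of two steps.
\begin{enumerate}
\item The \emph{spectral step} appends any matrices from the algebra generated by the listed matrices and their transposes.
\item The \emph{entrywise step} appends any matrices of the form $Z_{ij}=\phi(s_{ij},s_{ji},s_{ii},s_{jj})$, where $s_{ij}$ is the vector of the $(i,j)$ entries of the listed matrices.
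\end{enumerate}
The number of new matrices, the coefficients in step 1 and the functions $\phi$ in step 2 are arbitrary. They may depend on the layer and on the whole problem instance. A \emph{depth-$K$ network} $\cN$ runs $K$ layers and returns a matrix from its list.
\end{definition}

Every function of a symmetric matrix is a polynomial in that matrix. One spectral step can therefore carry out any number of products, inverses, square roots and eigenspace projections.

\subsection{Two networks that need no training}

\textbf{Clipped splitting.} Let $\psi(y)=\min\{\sqrt{y^2+4\kappa},\,\kappa+1\}$, applied to symmetric matrices through their eigenvalues. From a symmetric $V_0$, compute for $k=1,\dots,K$
\begin{equation}\label{eq:pr}
U_k=\psi(V_{k-1}-\kappa\hS)-\kappa\hS,\qquad Z_k=\eta_{\kappa\rho}(U_k),\qquad V_k=2Z_k-U_k .
\end{equation}
This is Peaceman--Rachford splitting, a relaxed form of ADMM, with the fixed penalty $1/\kappa$ and a clipped square root.

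\textbf{Masked Chebyshev iteration.} Let $T$ be the $0/1$ matrix marking the entries of $\hS^{-1}$ whose absolute value exceeds $m^{-1/4}$, and let $\circ$ be the entrywise product. Set $Z_1=T\circ\hS^{-1}$, and for $k=1,\dots,K-1$
\begin{equation}\label{eq:cheb}
Z_{k+1}=Z_k-\xi_k\,T\circ(\hS-Z_k^{-1}),\qquad
\frac1{\xi_k}=\frac{1+\kappa^{-2}}2-\frac{1-\kappa^{-2}}2\cos\frac{k\pi}K .
\end{equation}
Pseudo-inverses are used for singular matrices. Both networks have depth $K$ and return $Z_K$.

\subsection{A note on the scope of the model}

Definition~\ref{def:net} contains \texttt{GLAD}, ADMM and G-ISTA, with one layer per iteration and at most one more for initialization. It allows momentum, line search, adaptive penalties and many channels. It also contains $K$ rounds of the two-dimensional folklore Weisfeiler--Leman test at depth $K+1$, since a round only needs products of color indicator matrices. The matrix-multiplication networks of \cite{maron} are covered in the same way.

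The model excludes operations that use node labels, such as convolutions over the matrix, cyclic coordinate descent and random node features. It also excludes Newton steps, which solve a linear system indexed by edges. Some restriction of this kind is needed when functions and widths are arbitrary: with distinct node labels, a single entrywise step can output any matrix.

\section{Theoretical Analysis}

\subsection{Convergence rate}

\begin{assumption}\label{as:spec}
The minimizer $\hT$ of \eqref{eq:glasso} exists and has all its eigenvalues in $[1,\kappa]$.
\end{assumption}
The lower endpoint is a normalization, obtained by rescaling $\hS$ and $\rho$ together. As is usual for splitting methods, we measure a starting point against the combination of the solution and its multiplier
\[
V^\star=\hT-\kappa(\hT^{-1}-\hS).
\]

\begin{theorem}\label{thm:opt}
Let $\kappa>1$ and $K\ge1$.
\begin{enumerate}
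\item[(a)] Under Assumption~\ref{as:spec}, the network \eqref{eq:pr} satisfies $\|Z_K-\hT\|_F\le r^K\norm{V_0-V^\star}_F$. For $V_0=\kappa\hS$, this is at most $(\kappa-1)r^K\sqrt d$.
\item[(b)] For every $\delta>0$ there are a dimension $d$, an instance $\hS\succ0$, $\rho>0$ satisfying Assumption~\ref{as:spec}, and a symmetric $V_0\ne V^\star$, such that every depth-$K$ network has
\[
\|\cN(\hS,V_0)-\hT\|_F\ \ge\ \frac{1-\delta}{\sqrt2}\,r^K\norm{V_0-V^\star}_F .
\]
\item[(c)] For every power of two $d\ge64(K+1)^2$ there is an instance $\hS\succ0$, $\rho>0$ satisfying Assumption~\ref{as:spec}, whose solution has maximum degree at most $32(K+1)^2$, such that every depth-$K$ network has
\[
\|\cN(\hS)-\hT\|_F\ \ge\ \frac{r^{K+2}}{100\,(K+1)^{3/2}}\sqrt d .
\]
Moreover, every such network outputs a single value on a fixed set of more than $2(K+1)d$ node pairs. Half of these pairs are non-edges of $\hT$. The other half are edges of weight at least $r^{K+2}/(128(K+1)^2)$.
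\end{enumerate}
\end{theorem}

Part (a) is the rate of \cite{gb}; parts (b) and (c) are the new content. They do not depend on special properties of the logarithm.

\begin{theorem}\label{thm:gen}
Let $f$ have a continuous, positive second derivative on an open interval containing a compact interval $\cI$, and suppose that $\mu=\min_\cI f''<\nu=\max_\cI f''$. Replace $-\log\det\Theta$ in \eqref{eq:glasso} by $\tr f(\Theta)$, minimized over its domain. Allow any symmetric $\hS$, and replace $[1,\kappa]$ in Assumption~\ref{as:spec} by $\cI$. Put
\[
\tau=\frac1{\sqrt{\mu\nu}},\qquad r=\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu},\qquad V^\star=\hT+\tau\big(f'(\hT)+\hS\big).
\]
Then some depth-$K$ network has error at most $r^K\norm{V_0-V^\star}_F$ on every such instance, and the lower bound of Theorem~\ref{thm:opt}(b) holds with these definitions.
\end{theorem}

The proofs are in Appendices~\ref{app:chain} and~\ref{app:opt}. We construct orthogonal matrices $E_0,E_1,E_2,\dots$ and an input that contains only $E_0$ among them. Passing from $E_{2t}$ to $E_{2t+1}$ requires a spectral step, and passing from $E_{2t+1}$ to $E_{2t+2}$ requires an entrywise step. No nonlinear operation skips ahead, because the reachable matrices lie in a subspace that is closed under all operations of the current kind. The solution, however, has a component on every $E_j$, and these components decay by a factor close to $r$ per layer.

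\subsection{Sample efficiency}

A learned estimator need not imitate \eqref{eq:glasso}, and a sample covariance matrix does not have the exact symmetries of the instances above. We therefore turn to estimating $\Theta^*$ itself from Gaussian samples, with $d$ fixed and $m\to\infty$.

Let $\cS$ be the space of symmetric matrices supported on the diagonal and the edges of $\Theta^*$, and let $\Pi$ be the orthogonal projection onto $\cS$. Define $H(X)=\Sigma^*X\Sigma^*$ on symmetric matrices, and let $H_\cS$ be the restriction of $\Pi H$ to $\cS$. For $C\in\cS$, the maximum likelihood estimator that is told the graph estimates $\ip C{\Theta^*}$ with asymptotic variance
\[
v^\star(C)=2\ip C{H_\cS^{-1}C},
\]
which is the Cram\'er--Rao bound. We compare it with a sequence $\cN_m$ of depth-$K$ networks, one for each sample size.

\begin{assumption}[Regularity]\label{as:reg}
For each $\Delta\in\cS$, when the samples have precision $\Theta_m=\Theta^*+\Delta/\sqrt m$, the error $\sqrt m(\cN_m(\hS)-\Theta_m)$ has a limit law that does not depend on $\Delta$.
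\end{assumption}

\begin{assumption}[Asymptotic linearity]\label{as:lin}
There are linear maps $D_m$ such that, uniformly over symmetric $X$ in any bounded set,
\[
\sqrt m\,\big(\cN_m(\Sigma^*+X/\sqrt m)-\cN_m(\Sigma^*)\big)-D_mX\to0 .
\]
\end{assumption}

Assumption~\ref{as:reg} is the standard way to exclude superefficient estimators \cite{vdv}, such as a network that has memorized $\Theta^*$. Assumption~\ref{as:lin} holds for any fixed network whose output is differentiable at $\Sigma^*$. It can fail when thresholds are placed at the noise level $m^{-1/2}$. We write $v_\cN(C)$ for the second moment of the limit law of $\sqrt m\ip C{\cN_m(\hS)-\Theta_m}$.

\begin{theorem}\label{thm:stat}
Let $\kappa>1$ and $K\ge1$, with $r$ and $\varphi$ as in \eqref{eq:r}.
\begin{enumerate}
\item[(a)] At every $\Theta^*$ with eigenvalues in $[1,\kappa]$, the networks \eqref{eq:cheb} satisfy Assumptions~\ref{as:reg} and~\ref{as:lin}, and
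\[
v_\cN(C)\le\coth^2(K\varphi)\,v^\star(C)\qquad\text{for all }C\in\cS .
\]
\item[(b)] For every power of two $p\ge2$ there are a $\Theta^*$ with eigenvalues in $[1,\kappa]$ and maximum degree at most $32pK^2$, and a nonzero $C\in\cS$, such that every sequence of depth-$K$ networks satisfying Assumptions~\ref{as:reg} and~\ref{as:lin} at $\Theta^*$ has
\[
v_\cN(C)\ge\Big(1-\frac1p\Big)\coth^2(K\varphi)\,v^\star(C).
\]
\end{enumerate}
Within this class, the optimal worst-case variance ratio is therefore exactly $\coth^2(K\varphi)=\big(\frac{1+r^{2K}}{1-r^{2K}}\big)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:stat}. For networks as in Definition~\ref{def:net}, the theorems have the following consequences.
\begin{itemize}
\item By Theorem~\ref{thm:opt}(a) and (c), the least depth that guarantees $\|\cN(\hS)-\hT\|_F\le\epsilon\sqrt d$ under Assumption~\ref{as:spec}, in all dimensions, is $(1+o(1))\varphi^{-1}\log(1/\epsilon)$ as $\epsilon\to0$. The coefficient $\varphi^{-1}$ lies between $(\kappa-1)/2$ and $\kappa/2$.
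\item Adaptive penalties, entrywise thresholds and additional width cannot improve on the worst-case rate of the fixed-parameter iteration \eqref{eq:pr}.
\item Under Assumptions~\ref{as:reg} and~\ref{as:lin}, missing depth must be paid for with data. For $K\ll\kappa$, the worst functional needs about $\kappa^2/(4K^2)$ times as many samples as maximum likelihood. With the $K=30$ layers used in \cite{glad} and $\kappa=100$, the exact formula gives about $3.47$.
\end{itemize}

\section{Conclusion \& Future work}

We determined the worst-case convergence rate of spectral--entrywise networks on the graphical lasso, and the exact worst-case efficiency of those that are regular and asymptotically linear. In both cases an untrained iteration attains the optimal rate or constant. Three questions remain open here: whether similar bounds hold for bounded-width networks with random node features, what the efficiency tradeoff is for total Frobenius risk, and how it changes when $m$ is smaller than $d$.

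\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{banerjee} O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{JMLR}, 9, 2008.
\bibitem{boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Foundations and Trends in Machine Learning}, 3, 2011.
\bibitem{cfi} J.-Y. Cai, M. F\"urer and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12, 1992.
\bibitem{friedman} J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9, 2008.
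\bibitem{furer} M. F\"urer. Weisfeiler--Lehman refinement requires at least a linear number of iterations. \emph{ICALP}, 2001.
\bibitem{gb} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Transactions on Automatic Control}, 62, 2017. arXiv:1410.8479.
\bibitem{gregor} K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. \emph{ICML}, 2010.
\bibitem{lps} M. Lichter, I. Ponomarenko and P. Schweitzer. Walk refinement, walk logic, and the iteration number of the Weisfeiler--Leman algorithm. \emph{LICS}, 2019. arXiv:1905.03008.
\bibitem{alista} J. Liu, X. Chen, Z. Wang and W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. \emph{ICLR}, 2019.
\bibitem{loukas} A. Loukas. What graph neural networks cannot learn: depth vs width. \emph{ICLR}, 2020.
\bibitem{maron} H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. \emph{NeurIPS}, 2019.
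\bibitem{mo} A. W. Marshall and I. Olkin. Matrix versions of the Cauchy and Kantorovich inequalities. \emph{Aequationes Mathematicae}, 40, 1990.
\bibitem{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{qian} C. Qian and C. Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.
\bibitem{gista} B. Rolfs, B. Rajaratnam, D. Guillot, I. Wong and A. Maleki. Iterative thresholding algorithm for sparse inverse covariance estimation. \emph{NeurIPS}, 2012.
\bibitem{glad} H. Shrivastava, X. Chen, B. Chen, G. Lan, S. Aluru, H. Liu and L. Song. GLAD: Learning sparse graph recovery. arXiv:1906.00271, 2019.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
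\bibitem{woodworth} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{Journal of Mathematics and Physics}, 32, 1953.
\end{thebibliography}

\appendix

\section{Construction of the Chain}\label{app:chain}

\subsection{Subspaces closed under one kind of step}

Let $G$ and $A$ be finite coordinate vector spaces over $\mathbb F_2$, with $N=|G|$ and $F=|A|$. The nodes are the $d=NF$ elements of $G\times A$. Write $\chi_a(x)=(-1)^{a\cdot x}$. For $(g,a)\in G\times A$ define
\[
B(g,a)_{(u,x),(v,y)}=\frac1F\,\mathbf 1\{u+v=g\}\,\chi_a(x+y).
\]
We call $g$ the \emph{offset} and $a$ the \emph{frequency}. The entries of a linear combination of these matrices at a given offset form a function of $x+y$. Orthogonality of characters gives
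\begin{equation}\label{eq:rules}
B(g,a)B(g',a')=\mathbf 1\{a=a'\}\,B(g+g',a),\qquad \sum_aB(0,a)=I .
\end{equation}
The matrices $B(g,a)$ are symmetric and commute. They are mutually orthogonal, with $\norm{B(g,a)}_F^2=N$. Each $B(0,a)$ is an orthogonal projection; $B(g,a)$ is an involution on its range and vanishes on its kernel.

For $\cP\subseteq G\times A$, let $\cV(\cP)$ be the span of the $B(g,a)$ with $(g,a)\in\cP$. Call $\cP$ \emph{product-closed} if $\{g:(g,a)\in\cP\}$ is a subgroup of $G$ for every $a$. Call it \emph{entry-closed} if $\cP_g=\{a:(g,a)\in\cP\}$ is a subgroup of $A$ for every $g$.

\begin{lemma}\label{lem:closed}
Suppose that the state of a network lies in $\cV(\cP)$. If $\cP$ is product-closed, the state stays there after a spectral step. If $\cP$ is entry-closed, it stays there after an entrywise step.
\end{lemma}
\begin{proof}
In the first case, \eqref{eq:rules} shows that $\cV(\cP)$ is an algebra of symmetric matrices containing $I$.

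In the second case, the characters in the subgroup $\cP_g$ span all functions on $A$ that are constant on the cosets of $\cP_g^\perp$. So $\cV(\cP)$ consists of all matrices whose $((u,x),(v,y))$ entry depends only on $g=u+v$ and on the coset $x+y+\cP_g^\perp$. These matrices are symmetric and have constant diagonal. Hence $(s_{ij},s_{ji},s_{ii},s_{jj})$ depends only on the same data, and so does any function of it.
\end{proof}

\subsection{The chain}

Fix $L\ge1$ and let $n$ satisfy $4L<2^n\le8L$. There are $z_0,\dots,z_L\in\mathbb F_2^n$ such that these elements and the sums $z_{t-1}+z_t$ $(1\le t\le L)$ are all distinct and nonzero. To see this, start with any $z_0\ne0$. At step $t$, let $Z$ consist of $0$ and the $2t-1$ elements and sums used so far. Choose $z_t$ outside $Z\cup(z_{t-1}+Z)$, a set of size at most $4t<2^n$.

Let $G$ be any space containing $\mathbb F_2^n$. Let $A=\mathbb F_2^n\oplus M$, where $M$ is a further $\mathbb F_2$-space, possibly zero. Write $g_t$ for $z_t$ as an element of $G$, and $a_t$ for $z_t$ as an element of $A$. Define subgroups of $A$ by
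\[
M_0=\{0\},\qquad M_t=\{0,\ell_t\}\ \text{ with }\ell_t=a_{t-1}+a_t\quad(0<t<L),\qquad M_L=M .
\]
The \emph{base pattern} is
\[
\Omega=(\{0\}\times A)\ \cup\ (G\times\{0\})\ \cup\ \{(g_t+g_{t+1},a_t):0\le t<L\}\ \cup\ \bigcup_{t=0}^L\big(\{g_t\}\times M_t\big).
\]
The \emph{chain} consists of the following sets, which are disjoint from each other and from $\Omega$:
\[
\Omega_{2t}=\{(g_t,a_t)\},\quad \Omega_{2t+1}=\{(g_{t+1},a_t)\}\quad(0\le t<L),\qquad
\Omega_{2L}=\{(g_L,a_{L-1}+a):a\in M\setminus\{0\}\}.
\]
Put $E_j=\sum_{(g,a)\in\Omega_j}B(g,a)$ and $\cV[i,j]=\cV(\Omega\cup\Omega_i\cup\dots\cup\Omega_j)$.

\begin{lemma}\label{lem:speed}
Let $1\le k\le L$.
\begin{enumerate}
\item[(i)] If the initial state lies in $\cV[0,0]$, the state after $k$ layers lies in $\cV[0,2k]$.
\item[(ii)] If the initial state lies in $\cV[2L,2L]$, the state after $k$ layers lies in $\cV[2L-2k+1,2L]$.
\end{enumerate}
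Moreover, $\cV(\Omega)$ is an algebra and $\cV[0,0]$ is closed under entrywise steps.
\end{lemma}
\begin{proof}
Consider $\cP=\Omega\cup\bigcup_{j\in J}\Omega_j$ for a set of indices $J$.

Suppose $J$ is a union of some of the sets $\{0,1\},\{2,3\},\dots,\{2L-2,2L-1\},\{2L\}$. At frequency $0$, all offsets occur. At frequency $a_t$ with $t<L$, the offsets are $\{0,g_t+g_{t+1}\}$ or $\{0,g_t+g_{t+1},g_t,g_{t+1}\}$. At any other frequency, they are $0$ and at most one other element. So $\cP$ is product-closed.

Suppose instead that $J$ is a union of some of the sets $\{0\},\{1,2\},\dots,\{2L-1,2L\}$. At offset $0$, all frequencies occur. At offset $g_t$ with $t\ge1$, the frequencies are $M_t$ or $M_t\cup(a_{t-1}+M_t)$. At any other offset, they are $0$ and at most one other element. So $\cP$ is entry-closed.

Now apply Lemma~\ref{lem:closed} to the steps in turn. For (i), use the index intervals $[0,1],[0,2],[0,3],\dots$. For (ii), use $[2L,2L],[2L-1,2L],[2L-2,2L],\dots$. The last two claims are the cases $J=\emptyset$ and $J=\{0\}$.
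\end{proof}

We will use the following elements of $\cV(\Omega)$:
\begin{gather*}
Q_t^\pm=\tfrac12\big(B(0,a_t)\pm B(g_t+g_{t+1},a_t)\big)\quad(0\le t<L),\qquad P=I-\sum_{t<L}(Q_t^++Q_t^-),\\
\Lambda_t=\sum_{a\in M_t}\big(B(0,a)+B(g_t,a)\big)\quad(0\le t\le L).
\end{gather*}
By \eqref{eq:rules}, the $Q_t^\pm$ and $P$ are mutually orthogonal projections, and
\begin{equation}\label{eq:Q}
Q_t^\pm E_{2t}=\tfrac12(E_{2t}\pm E_{2t+1}),\qquad (Q_t^\pm E_{2t})^2=Q_t^\pm,\qquad 0\preceq\Lambda_t\preceq2P .
\end{equation}

\section{Convergence Rate Analysis}\label{app:opt}

\begin{lemma}\label{lem:inst}
Let $L\ge2$ and $M=\{0\}$, so that $4L<F\le8L$. There is a number $q$ with $(1-\frac1{2L})r\le q<r$ for which the following holds, with $b_t=\frac r{16L}q^t$. There are $\rho>0$ and a positive definite $\hS\in\cV[0,0]$ whose solution $\hT$ satisfies Assumption~\ref{as:spec}, has maximum degree at most $32L^2$, and obeys
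\begin{align}
\hT-\sum_{t=0}^{L-1}(b_tE_{2t}+b_{t+1}E_{2t+1})&\in\cV(\Omega),\label{eq:thetachain}\\
V^\star-2\sum_{t=1}^{L-1}b_tE_{2t}&\in\cV[0,0].\label{eq:vchain}
\end{align}
The entries of $\hT$ at offset $g_L$ are $b_L(1+\chi_{a_{L-1}})/F$.
\end{lemma}

\begin{proof}
We write down the solution first, and then an input for which it is optimal.

\medskip\noindent\underline{\it (1) The solution.}
Let $\omega=\frac12\log\kappa$, so that $r=\tanh\omega$. Put $\omega'=(1-\frac1{2L})\omega$ and $q=\tanh\omega'$. Concavity of $\tanh$ gives $q\ge(1-\frac1{2L})r$. Set
\[
\gamma_\pm=\sqrt\kappa\,e^{\pm\omega'},\qquad c_{t,\pm}=b_t(1\pm q),\qquad \alpha_{t,\pm}=\sqrt{\gamma_\pm^2+c_{t,\pm}^2}.
\]
Since $1\pm q=e^{\pm\omega'}/\cosh\omega'$, we have
\begin{equation}\label{eq:c}
\frac{c_{t,\pm}}{\gamma_\pm}=\frac{b_t}{\sqrt\kappa\cosh\omega'}\le b_0,\qquad
\frac{c_{t,\pm}}{\gamma_\pm^2}=\frac{b_t(1\mp q)}\kappa .
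\end{equation}
Define
\begin{equation}\label{eq:theta}
\hT=\sum_{t=0}^{L-1}\sum_{\sigma=\pm}Q_t^\sigma\big(\alpha_{t,\sigma}I+c_{t,\sigma}E_{2t}\big)+R,\qquad
R=P+b_0\sum_{t=1}^{L-1}\Lambda_t+b_L\Lambda_L .
\end{equation}
Then \eqref{eq:thetachain} follows from \eqref{eq:Q}.

On the range of $Q_t^\sigma$, the eigenvalues of $\hT$ are $\alpha_{t,\sigma}\pm c_{t,\sigma}=\gamma_\sigma\exp(\pm\arsinh(c_{t,\sigma}/\gamma_\sigma))$. By \eqref{eq:c}, the exponent has absolute value at most $b_0\le\omega/(2L)=\omega-\omega'$. These eigenvalues therefore lie in $[\sqrt\kappa e^{-\omega},\sqrt\kappa e^\omega]=[1,\kappa]$. On the range of $P$, the eigenvalues lie in $[1,1+2Lb_0]\subseteq[1,\kappa]$.

Only the $2L+2$ offsets $0$, $g_t$ and $g_t+g_{t+1}$ occur in $\hT$. So the degree is at most $(2L+2)F\le32L^2$. The entries of $F\hT$ are
\begin{equation}\label{eq:entries}
(1+\chi_{\ell_t})(b_0+b_t\chi_{a_t})\ \text{ at offset }g_t\ \ (0<t<L),\qquad
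b_L(1+\chi_{a_{L-1}})\ \text{ at offset }g_L .
\end{equation}

\medskip\noindent\underline{\it (2) Its inverse.}
Let $W=\hT^{-1}$. On the range of $Q_t^\sigma$ it equals $(\alpha_{t,\sigma}I-c_{t,\sigma}E_{2t})/\gamma_\sigma^2$. On the range of $P$ it is the pseudo-inverse of $R$, which lies in the algebra $\cV(\Omega)$. By \eqref{eq:Q} and \eqref{eq:c},
\begin{equation}\label{eq:wchain}
\kappa W-\sum_{t=0}^{L-1}(-b_tE_{2t}+b_{t+1}E_{2t+1})\in\cV(\Omega).
\end{equation}
Consequently $W-D\in\cV[0,0]$, where
\[
\kappa D=\sum_{t=1}^{L-1}b_t(E_{2t-1}-E_{2t})+b_L\big(E_{2L-1}-B(g_L,0)\big).
\]
The entries of $\kappa FD$ are $b_t\chi_{a_t}(\chi_{\ell_t}-1)$ at offset $g_t$ for $0<t<L$, and $b_L(\chi_{a_{L-1}}-1)$ at offset $g_L$. All other entries are zero. Comparing with \eqref{eq:entries}, we see that $D$ vanishes on the support of $\hT$.

\medskip\noindent\underline{\it (3) The input.}
Let $\Gamma_0$ be $0$ on the diagonal, $1$ at offset $g_L$, and $\sign\hT$ elsewhere, with $\sign0=0$. We claim that $\Gamma_0\in\cV[0,0]$, which can be checked one offset at a time. At $g_L$ it is constant. At $g_t$ with $0<t<L$ it equals $(1+\chi_{\ell_t})/2$, by \eqref{eq:entries} and $b_t<b_0$. At all other offsets, $\hT$ agrees with an element of $\cV[0,0]$ by \eqref{eq:thetachain}, and this space contains $I$ and is closed under entrywise steps. This proves the claim. Now set
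\[
\rho=\frac{2b_0}{\kappa F},\qquad \Gamma=\Gamma_0+\frac D\rho,\qquad \hS=W-\rho\Gamma=(W-D)-\rho\Gamma_0\in\cV[0,0].
\]
The matrix $\Gamma$ has zero diagonal and equals $\sign\hT$ on the edges. On the non-edges, it equals $\pm b_t/b_0$ at offset $g_t$ for $0<t<L$, it equals $1-b_L/b_0$ at offset $g_L$, and it is zero elsewhere. So \eqref{eq:kkt} holds, and $\hT$ is the solution for $(\hS,\rho)$.

Each row of the symmetric matrix $\Gamma$ has at most $(2L+2)F$ nonzero entries. Hence $\norm{\rho\Gamma}_2\le4b_0(L+1)/\kappa\le1/(2\kappa)$. Since $W\succeq I/\kappa$, we obtain $\hS\succeq I/(2\kappa)$.

Finally, $V^\star=\hT-\kappa D-\kappa\rho\Gamma_0$. The odd-numbered chain terms of $\hT$ and $\kappa D$ cancel, which gives \eqref{eq:vchain}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:opt}}]
\underline{\it (a) The upper bound.}
Let $X$ and $Y$ be symmetric, with orthonormal eigenvectors $u_i,v_j$ and eigenvalues $x_i,y_j$. Then
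\[
\norm{\psi(X)-\psi(Y)}_F^2=\sum_{i,j}\big(\psi(x_i)-\psi(y_j)\big)^2(u_i^\top v_j)^2 .
\]
The scalar function $\psi$ is $r$-Lipschitz, because the clipping begins at $|y|=\kappa-1$, where the slope reaches $r$ in absolute value. Hence the matrix function is $r$-Lipschitz in Frobenius norm.

For $\theta\in[1,\kappa]$ we have $\psi(\theta-\kappa/\theta)=\theta+\kappa/\theta$. So the first map in \eqref{eq:pr} sends $V^\star$ to $U^\star=\hT+\kappa\rho\Gamma$. By \eqref{eq:kkt}, $\eta_{\kappa\rho}(U^\star)=\hT$ and $2\hT-U^\star=V^\star$. Both $\eta_{\kappa\rho}$ and $2\eta_{\kappa\rho}-\mathrm{id}$ are $1$-Lipschitz. Therefore
\[
\max\big\{\|Z_k-\hT\|_F,\ \norm{V_k-V^\star}_F\big\}\le\norm{U_k-U^\star}_F\le r\norm{V_{k-1}-V^\star}_F .
\]
If $V_0=\kappa\hS$, then $V^\star-V_0=\hT-\kappa\hT^{-1}$ has eigenvalues in $[1-\kappa,\kappa-1]$.

\medskip\noindent\underline{\it (b) The lower bound with a starting point.}
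Take the instance of Lemma~\ref{lem:inst} with $L\ge K+2$, and let $V_0$ be the left side of \eqref{eq:vchain}. Both $\hS$ and $V_0$ lie in $\cV[0,0]$. By Lemma~\ref{lem:speed}(i), the output of any depth-$K$ network is orthogonal to $E_j$ for all $j>2K$. By \eqref{eq:thetachain},
\[
\frac{\|\cN(\hS,V_0)-\hT\|_F^2}{\norm{V_0-V^\star}_F^2}\ \ge\
\frac{2N\sum_{t=K+1}^{L-1}b_t^2}{4N\sum_{t=1}^{L-1}b_t^2}
=\frac{q^{2K}}2\cdot\frac{1-q^{2(L-1-K)}}{1-q^{2(L-1)}} .
\]
As $L\to\infty$ we have $q\to r<1$, and the right side tends to $r^{2K}/2$.

\medskip\noindent\underline{\it (c) The lower bound without a starting point.}
Take $L=K+1$ and $|G|=d/F$. This is allowed because $d\ge64L^2\ge F^2$. Bernoulli's inequality gives $q^L\ge r^L/2$, so $b_L\ge r^{L+1}/(32L)$. The output lies in $\cV[0,2L-2]$ and is therefore orthogonal to $E_{2L-1}$. Its error is at least
\[
b_L\sqrt N=b_L\sqrt{d/F}\ \ge\ \frac{r^{L+1}\sqrt d}{32\sqrt8\,L^{3/2}},
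\]
and $32\sqrt8<100$.

The only frequency of $\cV[0,2L-2]$ at offset $g_L$ is zero. So the output is constant on the $dF/2>2Ld$ unordered pairs with that offset. By \eqref{eq:entries}, $\hT$ is zero on half of these pairs and equals $2b_L/F\ge r^{L+1}/(128L^2)$ on the other half.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gen}}]
The objective is strictly convex, and its optimality condition is \eqref{eq:kkt} with $W=-f'(\hT)$ in place of $\hT^{-1}$.

For the upper bound, define $\psi(\theta+\tau f'(\theta))=\theta-\tau f'(\theta)$ for $\theta\in\cI$, and extend $\psi$ continuously by constants. Its slope $(1-\tau f'')/(1+\tau f'')$ lies in $[-r,r]$. Use this $\psi$ in \eqref{eq:pr}, with $\tau$ in place of $\kappa$. The proof of Theorem~\ref{thm:opt}(a) then applies.

For the lower bound, fix $q\in(0,r)$ and $L\ge K+2$. Let $b_t=b_0q^t$ and $c_{t,\pm}=b_t(1\pm q)$, with $b_0>0$ small. The numbers $s_\pm=\tau^{-1}(1\mp q)/(1\pm q)$ satisfy $\mu<s_+<s_-<\nu$. Choose two interior points of $\cI$, one where $f''<s_+$ and one where $f''>s_-$. If $b_0$ is small enough, the intermediate value theorem gives centers $\alpha_{t,\sigma}$ between these points such that
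\[
f'(\alpha_{t,\sigma}+c_{t,\sigma})-f'(\alpha_{t,\sigma}-c_{t,\sigma})=2s_\sigma c_{t,\sigma}.
\]
Define $\hT$ by \eqref{eq:theta} with these centers, and with $(\min\cI)P$ in place of the term $P$ in $R$. For small $b_0$, its spectrum lies in $\cI$.

On the range of $Q_t^\sigma$, the matrix $W=-f'(\hT)$ is a multiple of the identity minus $s_\sigma c_{t,\sigma}E_{2t}$. Also $PW\in\cV(\Omega)$. Since $s_\pm c_{t,\pm}=b_t(1\mp q)/\tau$, relation \eqref{eq:wchain} holds with $\tau$ in place of $\kappa$. With the same replacement, the definitions of $D$, $\rho$, $\Gamma$ and $\hS$, the optimality check and \eqref{eq:vchain} carry over; positivity of $\hS$ is no longer required. The inequality in the proof of Theorem~\ref{thm:opt}(b) follows. Let $L\to\infty$ and then $q\to r$.
\end{proof}

\section{Sample Efficiency Analysis}\label{app:stat}

When the samples have precision $\Theta^*+\Delta/\sqrt m$, the central limit theorem gives
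\begin{equation}\label{eq:clt}
\sqrt m(\hS-\Sigma^*)\Rightarrow\Xi-H\Delta,
\end{equation}
where $\Xi$ is a centered Gaussian symmetric matrix with covariance operator $2H$. The lower bound will reduce to the following one-dimensional problem.

\begin{lemma}\label{lem:energy}
For $y=(y_0,\dots,y_K)$ with $y_0=1$, let
\[
\cE(y)=\frac12\sum_{t=0}^{K-1}\big[\kappa^2(y_t-y_{t+1})^2+(y_t+y_{t+1})^2\big].
\]
If $y_K=0$, then $\cE(y)\ge\kappa\coth(K\varphi)$. If $y_t=\cosh((K-t)\varphi)/\cosh(K\varphi)$, then $\cE(y)=\kappa\tanh(K\varphi)\ge1$.
\end{lemma}
\begin{proof}
We have $\cosh\varphi=(\kappa^2+1)/(\kappa^2-1)$ and $\sinh\varphi=2\kappa/(\kappa^2-1)$. Expanding the squares gives
\[
\frac{\sinh\varphi}\kappa\,\cE(y)=(\cosh\varphi-y_1)+\sum_{t=1}^{K-1}y_t(2y_t\cosh\varphi-y_{t-1}-y_{t+1})+y_K(y_K\cosh\varphi-y_{K-1}).
\]
Subject to $y_K=0$, the convex function $\cE$ is minimized where the brackets in the sum vanish, namely at $y_t=\sinh((K-t)\varphi)/\sinh(K\varphi)$. For this vector, and also for the $\cosh$ vector, only the first term on the right survives. It equals $\sinh\varphi\coth(K\varphi)$ and $\sinh\varphi\tanh(K\varphi)$, respectively. Finally, $\kappa\tanh(K\varphi)\ge\kappa\tanh\varphi=2\kappa^2/(\kappa^2+1)\ge1$.
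\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stat}(a)}]
\underline{\it (1) Linearization.}
For inputs within $O(m^{-1/2})$ of $\Sigma^*$ and large $m$, the mask $T$ is the support of $\Theta^*$. On these inputs the network coincides with one fixed map, which is analytic near $\Sigma^*$. This gives Assumption~\ref{as:lin}.

This map sends $\Theta^{-1}$ to $\Theta$ for every $\Theta\in\cS$ near $\Theta^*$. So its derivative sends $-H\Delta$ to $\Delta$, and \eqref{eq:clt} gives Assumption~\ref{as:reg}. The limit law is that of $X_K$, where
\[
X_1=-\Pi H^{-1}\Xi,\qquad X_{k+1}=X_k-\xi_k(\Pi\Xi+H_\cS X_k).
\]
Put $X_\star=-H_\cS^{-1}\Pi\Xi$ and $w(x)=\prod_{k=1}^{K-1}(1-\xi_kx)$. Then
\[
X_K=X_\star+w(H_\cS)(X_1-X_\star).
\]

\medskip\noindent\underline{\it (2) The covariance.}
Direct calculation gives $\Cov(X_1,X_\star)=\Cov(X_\star)=2H_\cS^{-1}$. Hence $X_1-X_\star$ is uncorrelated with $X_\star$, and its covariance on $\cS$ is $2(\Pi H^{-1}\Pi-H_\cS^{-1})$.

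The spectrum of $H$ lies in $[\kappa^{-2},1]$, where $1/x\le\kappa^2+1-\kappa^2x$. Therefore $\Pi H^{-1}\Pi\preceq(\kappa^2+1)I-\kappa^2H_\cS$ on $\cS$. It follows that
\[
\Cov(X_K)\preceq2H_\cS^{-1}\Big(1+\max_{\kappa^{-2}\le x\le1}w(x)^2(\kappa^2x-1)(1-x)\Big).
\]
Substitute $x=\frac{1+\kappa^{-2}}2-\frac{1-\kappa^{-2}}2\zeta$. The interval becomes $|\zeta|\le1$, the point $x=0$ becomes $\zeta=\cosh\varphi$, and
\[
(\kappa^2x-1)(1-x)=\frac{1-\zeta^2}{\sinh^2\varphi}.
\]
By the choice of step sizes, $w(x)=\mathsf U_{K-1}(\zeta)/\mathsf U_{K-1}(\cosh\varphi)$, where $\mathsf U_{K-1}$ is the Chebyshev polynomial of the second kind. With $\zeta=\cos\theta$, the quantity being maximized is $\sin^2(K\theta)/\sinh^2(K\varphi)$. The claim follows from $1+\sinh^{-2}(K\varphi)=\coth^2(K\varphi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stat}(b)}]
\underline{\it (1) The model.}
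Use the chain of Appendix~\ref{app:chain} with $L=K$ and $|M|=p$. Then $F\le8pK$ and $\norm{E_{2K}}_F^2=(p-1)N$. Let
\[
\Theta^*=I+(\kappa-1)\sum_{t=0}^{K-1}Q_t^++\frac{\kappa-1}{2K+2}\sum_{t=0}^K\Lambda_t,\qquad C=E_0 .
\]
By \eqref{eq:Q}, the eigenvalues of $\Theta^*$ lie in $[1,\kappa]$. Its degree is at most $(2K+2)F\le32pK^2$. Both $\Theta^*$ and $\Sigma^*$ belong to the algebra $\cV(\Omega)$.

The operator $H^{-1}:X\mapsto\Theta^*X\Theta^*$ has the following orthogonal eigenvectors. For $t<K$, the matrix $E_{2t}+E_{2t+1}$ has eigenvalue $\kappa^2$ and $E_{2t}-E_{2t+1}$ has eigenvalue $1$. The matrix $E_{2K}$ also has eigenvalue $1$, because none of its frequencies occurs in any $Q_t^+$ or $\Lambda_t$.

At offset $g_t$, the support of $\Theta^*$ has indicator $|M_t|^{-1}\sum_{a\in M_t}\chi_a$. Hence $\Pi B(g_t,a)$ is the average of $B(g_t,a')$ over $a'\in a+M_t$. In particular,
\begin{gather}
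E_0\in\cS,\qquad E_{2t-1}+E_{2t}\in\cS\quad(1\le t\le K),\label{eq:inS}\\
\Pi(E_{2t-1}-E_{2t})=0\quad(1\le t<K),\qquad \Pi\Big(E_{2K-1}-\frac{E_{2K}}{p-1}\Big)=0 .\label{eq:perpS}
\end{gather}

\medskip\noindent\underline{\it (2) The variance of maximum likelihood.}
Let $U$ be symmetric with $\Pi U=C$, and put $X=H_\cS^{-1}C$. By Cauchy--Schwarz,
\[
\ip CX^2=\ip UX^2\le\ip U{H^{-1}U}\ip X{HX}=\ip U{H^{-1}U}\ip CX .
\]
Thus $v^\star(C)\le2\ip U{H^{-1}U}$. Take the $\cosh$ vector $y$ of Lemma~\ref{lem:energy}, and
\[
U=\sum_{t=0}^{K-1}(y_tE_{2t}-y_{t+1}E_{2t+1})+\frac{y_K}{p-1}E_{2K}.
\]
Then $\Pi U=C$ by \eqref{eq:inS} and \eqref{eq:perpS}. Since $y_K^2\le1\le\cE(y)$,
\begin{equation}\label{eq:oracle}
v^\star(C)\le2N\Big(\cE(y)+\frac{y_K^2}{p-1}\Big)\le\frac p{p-1}\cdot2N\kappa\tanh(K\varphi).
\end{equation}

\medskip\noindent\underline{\it (3) The variance of a network.}
The inputs $\Sigma^*$ and $\Sigma^*+E_{2K}/\sqrt m$ both lie in $\cV[2K,2K]$. By Lemma~\ref{lem:speed}(ii), the corresponding outputs lie in $\cV[1,2K]$, so
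\begin{equation}\label{eq:blind}
\ip C{\cN_m(\Sigma^*)}=\ip C{\cN_m(\Sigma^*+E_{2K}/\sqrt m)}=0 .
\end{equation}
Let $Y_m$ be the symmetric matrix with $\ip C{D_mX}=\ip{Y_m}X$ for all symmetric $X$. Assumption~\ref{as:lin} and \eqref{eq:blind} give $\ip{Y_m}{E_{2K}}\to0$. Since $\ip C{\Theta^*}=0$, they also give
\[
\sqrt m\ip C{\cN_m(\hS)-\Theta_m}=\ip{Y_m}{\sqrt m(\hS-\Sigma^*)}-\ip C\Delta+o_{\mathbb P}(1).
\]
The sequence $Y_m$ is bounded. Otherwise, pass to a subsequence on which $\norm{Y_m}_F\to\infty$ and $Y_m/\norm{Y_m}_F$ converges, and divide by $\norm{Y_m}_F$. The left side would tend to zero in probability by Assumption~\ref{as:reg}, while the right side would have a nondegenerate Gaussian limit by \eqref{eq:clt}.

Let $Y$ be a limit point of $Y_m$. By \eqref{eq:clt}, the limit law of the left side is that of $\ip Y\Xi-\ip{HY+C}\Delta$. This law does not depend on $\Delta\in\cS$, so $\Pi(HY+C)=0$. Putting $U=-HY$ and using $HE_{2K}=E_{2K}$, we obtain
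\[
\Pi U=C,\qquad \ip U{E_{2K}}=0,\qquad v_\cN(C)=2\ip U{H^{-1}U}.
\]
Define $y_t=\ip U{E_{2t}}/N$ for $0\le t\le K$. Then $y_K=0$. By \eqref{eq:inS}, $y_0=1$ and $\ip U{E_{2t-1}}=-Ny_t$ for $1\le t\le K$. Keeping only the components of $U$ along the eigenvectors $E_{2t}\pm E_{2t+1}$, and applying Lemma~\ref{lem:energy}, we get
\[
v_\cN(C)\ge2N\cE(y)\ge2N\kappa\coth(K\varphi).
\]
Together with \eqref{eq:oracle}, this proves the theorem.
\end{proof}

\end{document}
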